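# Greedy Coordinate Descent and AdaBoost: The Exact Dimension-Free Rate in the Initial Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study coordinate methods that use the full gradient to select a coordinate. We ask for guarantees that depend only on the coordinate-wise smoothness constant $L$ of a convex objective and the initial $\ell_1$ distance $B$ to a minimizer. For the greedy rule with step size $\eta/L$ and fixed $0<\eta<2$, the worst-case error after $T$ iterations, taken over all dimensions, is $\Theta(LB^2T^{-(2-\eta)/(6-\eta)})$. The standard step therefore has rate $T^{-1/5}$. Our hard instances are logarithms of exponential losses with binary hypotheses. They show that, for large $B$ and small $\epsilon$, AdaBoost needs $\Theta(B^2/\epsilon^5)$ rounds to come within $\epsilon$ of the best combination of $\ell_1$ norm at most $B$, in the worst case over training sets of any size. This disproves the $O(B^2/\epsilon)$ conjecture of Mukherjee, Rudin and Schapire. Adding a backward step, at a coordinate sampled from the iterate, restores the rate $O(LB^2/T)$ in expectation.**

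## I. Introduction

Coordinate methods are attractive when writing or transmitting an update costs more than computing it. The whole gradient is then available for choosing the coordinate. Ghassemi and Sarwate [1] proposed *proportional stochastic coordinate descent* (PSCD), which samples coordinates in proportion to the magnitudes of the partial derivatives. Their analysis, based on [2], gives expected error at most $dLB^2/T$ for a convex objective on $\mathbb R^d$. Here $L$ is the coordinate-wise smoothness constant and $B$ is the initial $\ell_1$ distance to a minimizer. Uniform sampling pays the same factor $d$. Our goal is to find what gradient-based selection guarantees without that factor.

The natural candidate is the greedy, or Gauss–Southwell, rule [3], which takes the largest partial derivative. Its familiar $O(1/T)$ bounds [4], [5] replace $B$ by the radius of the initial sublevel set, which can be infinite. The distinction matters for AdaBoost [6], which is greedy coordinate descent on the exponential loss. Answering a question of Schapire [7], Mukherjee, Rudin and Schapire [8] proved that AdaBoost comes within $\epsilon$ of any combination of norm $B$ in $13B^6/\epsilon^5$ rounds. They believed these exponents to be loose and conjectured $O(B^2/\epsilon)$ rounds, with an absolute constant [8, Conjecture 6].

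We first determine the dimension-free rate of the greedy rule on coordinate-wise smooth convex functions, up to constants, for every fixed step size $\eta/L$ with $0<\eta<2$. The exponent is $(2-\eta)/(6-\eta)$, which is $1/5$ at the standard step. We then show that AdaBoost needs $\Theta(B^2/\epsilon^5)$ rounds in the worst case, for large $B$ and small $\epsilon$, even with decision stumps. The conjectured dependence on $B$ is thus correct, but the exponent $5$ cannot be improved. The lower bounds do not rely on tie-breaking. The dimension and the training set grow with the target accuracy, so there is no conflict with the $O(1/\epsilon)$ bound of [8] for a fixed training set.

The closest earlier lower bounds concern matching pursuit, the greedy rule for least squares. Livshitz and Temlyakov [9] showed that its squared error can decay more slowly than $1/T$. Klusowski and Siegel [10] matched the upper bound of Sil'nichenko [11], whose exponent for the squared error is about $0.36$, and showed that shrinkage improves it. Like those constructions, ours uses a fresh coordinate at every iteration. Reaching $1/5$ requires a non-quadratic objective. We build a slow continuous path for a sum of hinge-like losses, and then force the algorithm along it with randomly constructed binary hypotheses. Our upper bound is the argument of [8], which parallels that of DeVore and Temlyakov [12], adapted to general step sizes.

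Finally, we show that sparse updates are not the obstacle. Treating the iterate as a distribution, as in social sampling [13], [1], gives a method with expected error $O(LB^2/T)$ that changes at most two coordinates per iteration. This short complement uses the ideas of backward steps [14] and pairwise steps [15]. The variant AdaBoost.S of [8] achieves a similar effect by rescaling all coordinates.

## II. Preliminaries

### A. Notation

The $j$-th standard basis vector is $e^j$, and $\nabla_jf$ is the $j$-th partial derivative. Every algorithm starts at $w_0=0$. We fix $\eta\in(0,2)$ and put

$$\beta=\frac{2}{2-\eta},\qquad q=2\beta+1=\frac{6-\eta}{2-\eta}.$$

The positive constants $c,C,B_0,\epsilon_0$, and those hidden by $O$, $\Omega$ and $\Theta$, depend only on $\eta$.

### B. Optimization

**Definition 1.** *A differentiable function $f$ is coordinate-wise $L$-smooth if $|\nabla_jf(w+\delta e^j)-\nabla_jf(w)|\le L|\delta|$ for all $w$, $j$ and $\delta$.*

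If such an $f$ is convex, then

$$f(w+u)\le f(w)+\nabla f(w)^\top u+\tfrac L2\|u\|_1^2. \tag{1}$$

Indeed, (1) holds along the axes, and $w+u$ is a convex combination of the points $w\pm\|u\|_1e^j$.

**Definition 2.** *The class $\mathcal C(L,B)$ consists of the convex, coordinate-wise $L$-smooth functions, in any finite dimension, that have a minimizer $w^*$ with $\|w^*\|_1\le B$.*

### C. Boosting Model

Let $D$ be the uniform distribution on a finite training set. Let $h_j\in[-1,1]$ be the label times the prediction of hypothesis $j$, viewed as a random variable under $D$. The hypotheses are *binary* if every $h_j$ takes values in $\{\pm1\}$. The exponential loss is

$$\mathcal L(w)=\mathbb E_D\exp\Big(-\sum_jw_jh_j\Big).$$

In a *weighted* instance, $D$ may be any distribution on a finite set.

The function $f=\ln\mathcal L$ is convex. The number $-\nabla_jf(w)$, called the *edge* of $h_j$, is the mean of $h_j$ under the distribution proportional to $\exp(-\sum_iw_ih_i)D$. The second derivative along $e^j$ is the corresponding variance, so $f$ is coordinate-wise $1$-smooth.

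## III. Problem Setups and Algorithms

### A. Greedy coordinate descent

We wish to minimize $f\in\mathcal C(L,B)$. PSCD, whose step has length $\|\nabla f\|_1/(dL)$, has no dimension-free rate on this class. To see this, take $f(w)=\frac12(w_1-1+a\sum_{j\ge2}w_j)^2$ with $0<a<1$, which lies in $\mathcal C(1,1)$. For fixed $T$ and $d\to\infty$, the first coordinate is selected with vanishing probability. The error approaches $\frac12(1-a^2)^{2T}$ in probability, and $a$ can be arbitrarily small.

We therefore consider Algorithm 1 with the step rule

$$\phi(r)=\eta r/L. \tag{2}$$

**Algorithm 1** Greedy coordinate descent

```
Require: step rule φ, T
  w_0 = 0
  for t = 0, ..., T−1 do
    g = ∇f(w_t);  r_t = ‖g‖_∞;  select J with |g_J| = r_t
    α_t = φ(r_t)
    w_{t+1} = w_t − α_t sgn(g_J) e^J
  end for
  return w_T
```

### B. AdaBoost

AdaBoost with learning rate $\eta$ is Algorithm 1 applied to $f=\ln\mathcal L$ with

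$$\phi(r)=\eta\operatorname{artanh}r=\frac\eta2\ln\frac{1+r}{1-r}. \tag{3}$$

The original method has $\eta=1$, which is exact line search for binary hypotheses. We exclude the trivial case $r=1$, in which one hypothesis is perfect.

### C. Greedy descent with social sampling

Algorithm 2 lets $\|w_t\|_1$ grow only when the gradient strongly favors scaling up the iterate. Otherwise it tries to pay for the greedy step by shrinking a coordinate sampled from the iterate. It does not need to know $B$.

**Algorithm 2** Greedy descent with social sampling

```
Require: L, T
  w_0 = 0;  δ = ‖∇f(0)‖_∞ / (16L)
  for t = 0, ..., T−1 do
    g = ∇f(w_t);  r_t = ‖g‖_∞;  select J with |g_J| = r_t
    if r_t = 0 then return w_t
    while δ > r_t/(16L) do δ = δ/2
    if gᵀw_t ≤ −r_t ‖w_t‖_1 / 2 then
      w_{t+1} = w_t − δ sgn(g_J) e^J
    else
      draw I with probability |(w_t)_I| / ‖w_t‖_1;  s = sgn((w_t)_I)
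      if s g_I ≥ −3r_t/4 then w_{t+1} = w_t − δ s e^I − δ sgn(g_J) e^J
      else w_{t+1} = w_t
    end if
  end for
  return w_T
```

## IV. Convergence Analysis

We first state the main results and reduce them to two lemmas. Sections IV-B to IV-D construct the hard instance. Section IV-E treats Algorithm 2.

### A. Rates of greedy descent and AdaBoost

**Theorem 1.** *Consider Algorithm 1 with rule (2). For all $L,B>0$ and $T\ge1$,*

$$c\,LB^2\,T^{-1/q}\le\sup_{f\in\mathcal C(L,B)}\big[f(w_T)-f(w^*)\big]\le C\,LB^2\,T^{-1/q}.$$

*The lower bound holds on a function for which no ties occur.*

**Theorem 2.** *Consider AdaBoost with learning rate $\eta\in(0,2)$.*

*(a) For every instance, every $w^\circ$ with $\|w^\circ\|_1\le B$, and every $\epsilon\in(0,1]$, we have $\mathcal L(w_T)\le\mathcal L(w^\circ)+\epsilon$ whenever $T\ge B^2/(\eta\epsilon^q)$.*

*(b) For all $B\ge B_0$ and $\epsilon\in(0,\epsilon_0]$, there are a training set with binary hypotheses and a vector $w^\circ$ with $\|w^\circ\|_1\le B$ such that $\mathcal L(w_T)>\mathcal L(w^\circ)+\epsilon$ for all $T\le cB^2/\epsilon^q$. No ties occur in these rounds.*

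For $\eta=1$ we have $q=5$. Both theorems follow from the next two lemmas.

**Lemma 1.** *Use rule (2) on a convex, coordinate-wise $L$-smooth function, or rule (3) on $\ln\mathcal L$ with $L=1$. Let $\|w^\circ\|_1\le B$ and $\Phi_t=f(w_t)-f(w^\circ)$. Then $\Phi_t$ is nonincreasing, and if $\Phi_T>0$,*

$$\Phi_T^{\,q}\le\frac{LB^2\,\Phi_0^{\,q-1}}{2\eta T}.$$

*Proof:* Both rules satisfy $\alpha_t\ge\eta r_t/L$ and

$$\Phi_t-\Phi_{t+1}\ge\alpha_tr_t/\beta. \tag{4}$$

For rule (2), this follows from (1). For rule (3), put $a=\operatorname{artanh}r_t$. By convexity of the exponential, the step multiplies $\mathcal L$ by at most $\cosh\alpha_t-r_t\sinh\alpha_t=\cosh((1-\eta)a)/\cosh a$. So $f$ decreases by at least $\int_{|1-\eta|a}^a\tanh s\,ds$. Since $\tanh s\ge r_ts/a$ on $[0,a]$, we obtain (4).

Let $\tau_t=B+\sum_{i<t}\alpha_i$. Convexity gives $\Phi_t\le r_t\|w_t-w^\circ\|_1\le r_t\tau_t$. Hence, for $t<T$,

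$$\Phi_{t+1}\le\Phi_t\,e^{-\alpha_t/(\beta\tau_t)}\le\Phi_t\,(\tau_t/\tau_{t+1})^{1/\beta}.$$

It follows that $\tau_t\le B(\Phi_0/\Phi_t)^\beta$ and $r_t\ge\Phi_t^{\beta+1}/(B\Phi_0^\beta)$. Using (4) again,

$$\Phi_{t+1}^{-q}-\Phi_t^{-q}\ge q\,\Phi_t^{-q-1}\frac{\eta r_t^2}{\beta L}\ge\frac{2\eta}{LB^2\Phi_0^{q-1}}.$$

Summing over $t$ proves the claim. ■

**Lemma 2.** *Use rule (2) with $L=1$, or rule (3). For every integer $B\ge B_0$ and every $\epsilon\in(0,\epsilon_0]$, there is a weighted binary instance such that:*

1. *$f=\ln\mathcal L$ has a minimizer $w^*$ with $\|w^*\|_1=B$ and $f(0)-f(w^*)\le2$;*
2. *for some $N\ge cB^2/\epsilon^q$, the first $N$ iterations have no ties, and $f(w_t)-f(w^*)\ge\epsilon$ for all $t\le N$.*

*Proof of Theorem 1:* By (1), $f(0)-f(w^*)\le LB^2/2$, so Lemma 1 gives the upper bound. For the lower bound, apply Lemma 2 with radius $B_1=\lceil B_0\rceil$ and $\epsilon=\min\{\epsilon_0,(cB_1^2/T)^{1/q}\}$. The function $(LB^2/B_1^2)f(B_1w/B)$ lies in $\mathcal C(L,B)$, and its iterates are those of $f$ multiplied by $B/B_1$. ■

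*Proof of Theorem 2:* (a) We may assume $\Phi_0=-\ln\mathcal L(w^\circ)>0$. The desired inequality is $\Phi_T\le\ln(1+\epsilon e^{\Phi_0})$. Concavity gives

$$\ln(1+\epsilon e^{\Phi_0})\ge\epsilon\ln(1+e^{\Phi_0})\ge\epsilon\max\{\ln2,\Phi_0\}.$$

The $q$-th power of the right side is at least $\epsilon^q\Phi_0^{q-1}\ln2$. Since $2\ln2>1$, Lemma 1 applies.

(b) After decreasing $\epsilon_0$, apply Lemma 2 with $\lfloor B\rfloor$ and $8\epsilon$, and put $w^\circ=w^*$. Then $\mathcal L(w_t)-\mathcal L(w^\circ)\ge8e^{-2}\epsilon>\epsilon$ for $t\le N$. These inequalities and the greedy choices form finitely many strict inequalities, which depend continuously on $D$. They survive a small perturbation of $D$ to rational probabilities. Repeating examples then makes $D$ uniform. ■

Part (b) also holds for decision stumps. Replace each example, with vector of hypothesis values $h$, by the two labeled points $(h,+1)$ and $(-h,-1)$. A stump on these points is a signed feature or a constant. The constants always have edge zero, so the run is unchanged.

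### B. A slow continuous path

For Lemma 1 to be tight, the coordinates already used must have edges close to $-r_t$. Undoing an old step must look almost as good as taking a new one. We first arrange this along a continuous path, whose parameter $\tau$ plays the role of $\tau_t$.

Let $K$ be a sufficiently large integer depending only on $\eta$. In Lemmas 3–5, hidden constants do not depend on $K$. Fix integers $B\ge K^8$ and $n\ge4K$. For $k\ge K$, define

$$S_k=B(k/K)^8,\qquad \ell_k=S_{k+1}-S_k,\qquad R_K=1,$$

$$m_k=R_k/S_k,\qquad \bar m_k=(1+k^{-1/6})m_k,\qquad R_{k+1}=R_k-\bar m_k\ell_k/\beta.$$

The sequence $R_k$ is positive, decreasing and independent of $B$. It satisfies $\ln(R_{k+1}/R_k)=-\beta^{-1}\ln(S_{k+1}/S_k)+O(k^{-7/6})$, and the errors are summable. Thus, for $l\ge k$,

$$R_k=\Theta\big((B/S_k)^{1/\beta}\big),\qquad \frac{m_{k+1}}{m_k}=1-O(1/k),\qquad m_l\le m_k(k/l)^8\le l^{-8}. \tag{5}$$

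For $K\le k<n$, we call $[S_k,S_{k+1})$ *stage $k$*.

Put $\Delta_l=m_l-m_{l+1}$ for $K\le l<n$ and $\Delta_n=m_n$, so that $\sum_{l\ge k}\Delta_l=m_k$. Let $\omega=(\omega_K,\dots,\omega_n)$ consist of independent Bernoulli variables with means $p_l=l^3\Delta_l\le l^{-5}$. Define continuous functions $u_l$ as follows:

- $u_l(\tau)=\tau/l^3$ on $[0,S_l]$;
- $u_l$ decreases linearly to $S_l/l^4$ on $[S_l,S_{l+1}]$;
- $u_l$ decreases linearly to $0$ on $[S_{l+1},S_{l+2}]$, and then stays at $0$.

For $\tau,\sigma\in[0,S_n)$, set

$$M(\tau)=\sum_{l=K}^nu_l(\tau)(\omega_l-p_l),\qquad A(\tau,\sigma)=\mathbb E_\tau M'(\sigma).$$

Here $M'$ is the right derivative, and $\mathbb E_\tau$ is expectation under the law of $\omega$ tilted by $e^{-M(\tau)}$. Thus $A(\tau,\sigma)$ is the edge, at position $\tau$, of the direction taken at position $\sigma$.

**Lemma 3.** *Let $\tau$ lie in stage $k$. Then:*

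*(a) $|M'(\tau)|=O(k^{-2})$ for every $\omega$.*

*(b) $-m_k-O(m_k/k)\le A(\tau,\sigma)\le\bar m_k/\beta+O(m_k/k)$ for every $\sigma$.*

*(c) $A(\tau,\sigma)=\bar m_k/\beta+O(m_k/k)$ if $\sigma\ge B$ and $|\sigma-\tau|\le2$.*

*(d) $\ln\mathbb Ee^{-M(\tau)}\ge R_k/2$. Moreover, $\ln\mathbb Ee^{-M(B)}\le1$.*

*Proof:* Since $S_k/\ell_k\le k/8$, we have $\sum_l|u_l'(\tau)|=O(k^{-2})$. This proves (a).

Under $\mathbb E_\tau$, the mean of $\omega_l$ is $p_l(1-a_l)$, where

$$1-a_l=\frac{e^{-u_l(\tau)}}{1-p_l+p_le^{-u_l(\tau)}}\le\min\{1,2e^{-u_l(\tau)}\}.$$

With $y_l=p_lu_l$, this gives $A(\tau,\sigma)=-\sum_la_ly_l'(\sigma)$. For $l\le k-2$ we have $a_l=0$. For $k\le l\le k^2$ we have $u_l(\tau)\ge k^2$, because $S_k\ge k^8$. By (5),

$$\sum_{l\ge k}(1-a_l)\Delta_l\le2e^{-k^2}m_k+k^{-8}m_k=O(m_k/k). \tag{6}$$

Let $\sigma$ lie in stage $i$. The recursion for $R_i$ gives $\Delta_iS_i=(\bar m_i/\beta+m_{i+1})\ell_i$. Consequently,

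$$y_l'(\sigma)=\begin{cases}\Delta_l,&l>i,\\ -(1-1/i)(\bar m_i/\beta+m_{i+1}),&l=i,\\ O(m_i/i),&l=i-1,\\ 0,&l<i-1.\end{cases}$$

For $\sigma<B$, we instead have $y_l'(\sigma)=\Delta_l$ for all $l$.

If $\sigma<B$ or $i\le k-2$, then $A(\tau,\sigma)=-\sum_{l\ge k-1}a_l\Delta_l$, which satisfies (b). If $i\ge k-1$, then (6) gives

$$A(\tau,\sigma)=a_i\,\bar m_i/\beta-(1-a_i)m_{i+1}+O(m_k/k),$$

which also satisfies (b).

In case (c), we have $|i-k|\le1$ and $u_i(\tau)\ge k^2$. For $i=k-1$, the latter holds because $\tau\le S_k+2$ implies $u_{k-1}(\tau)\ge(k-1)^4/2$. So $a_i=1-O(e^{-k^2})$, and (c) follows.

Finally,

$$\ln\mathbb Ee^{-M(\tau)}=\sum_l\big[y_l(\tau)+\ln(1-p_l+p_le^{-u_l(\tau)})\big].$$

Each term is nonnegative by Jensen's inequality, and lies between $y_l-2p_l$ and $y_l$. At $\tau=B$, the sum is therefore at most $m_KB=1$. In stage $k$, keep only the terms with $l>k$. By (5), $\sum_{l>k}p_l\le k^4m_k$, so the sum is at least $m_{k+1}S_k-2k^4m_k\ge R_k/2$. ■

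### C. Binary hypotheses that follow the path

We now enlarge the probability space, denoting its law by $P$. We construct signs $h_t$ and deterministic steps $\alpha_t$ whose accumulated margin follows $M$. Put

$$\tau_t=B+\sum_{i<t}\alpha_i,\qquad o_t=M(B)+o_0+\sum_{i<t}\alpha_ih_i-M(\tau_t), \tag{7}$$

where the initial offset $o_0$ is chosen below. Each new hypothesis will be biased against the current offset $o_t$. This keeps the offset small and gives that hypothesis the largest edge. We stop at the first index $N$ with $\tau_N\ge S_{n-1}$.

Write $\langle\cdot\rangle=\mathbb E_P[\,\cdot\mid\omega]$. If $\tau_t$ lies in stage $k$, define

$$\theta_t=k^{-1/3},\qquad\rho_t=\bar m_k,\qquad X_t=\theta_to_t/\rho_t.$$

We drop the subscript $t$ when it is clear. Note that $\rho\le\theta^4$, $m_k=\rho/(1+\sqrt\theta)$ and $\bar m_k/\beta=(1-\eta/2)\rho$. For every $\omega$, we will maintain

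$$\langle X_t\rangle=0,\qquad|X_t|\le1,\qquad\langle X_t^8\rangle\le\theta_t^3,\qquad\langle X_t^2\rangle=\tfrac\eta2\theta_t(1+x_t)\ \text{ with }|x_t|\le\theta_t. \tag{8}$$

*Initialization.* Let $o_0$ be an independent fair sign times a rational number, chosen so that the last condition of (8) holds. Then $X_0^2=O(\theta_0)$, so the other conditions hold too. The variable

$$V=\frac{M(B)+o_0}{B}=\sum_ll^{-3}\omega_l-\frac1B+\frac{o_0}B$$

takes finitely many rational values in $[-1,1]$. Choose a positive integer $Q$ such that $Q(1+V)/2$ is always an integer. Let $U$ be independent and uniform on $\{0,\dots,Q-1\}$. For $1\le i\le Q$, define the *anchor* $b_i$ to be $+1$ if $(U+i)\bmod Q<Q(1+V)/2$, and $-1$ otherwise. Then

$$\frac1Q\sum_ib_i=V,\qquad\mathbb E_P[b_i\mid\omega,o_0]=V,\qquad\langle b_i\rangle=M'(0).$$

The instance consists of the hypotheses $b_1,\dots,b_Q,h_0,\dots,h_{N-1}$ and the distribution $D\propto e^{-BV}P$. Let $w_t$ put weight $\alpha_i$ on $h_i$ for $i<t$, and zero weight elsewhere. Lemma 5 will show that these are the iterates of Algorithm 1.

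By (7), the tilted distribution at $w_t$ is proportional to $e^{-M(\tau_t)-o_t}P$. Under (8), $\langle o_t\rangle=0$ and $o_t^2\le\rho^2/\theta^2\le\rho\theta^2$. Expanding $e^{-o_t}$ shows that the edge of any sign $Y$ at $w_t$ is

$$\operatorname{edge}_t(Y)=\mathbb E_{\tau_t}\big[\langle Y\rangle-\langle Yo_t\rangle\big]+O(\rho\theta^2). \tag{9}$$

*The next hypothesis.* Assume (8) at time $t$. For a trial step $\alpha\in(0,1]$, let

$$v=\frac{M(\tau_t+\alpha)-M(\tau_t)}{\alpha}.$$

By Lemma 3(a), $|v|\le\theta^3$. Given all earlier variables, draw $h_t\in\{\pm1\}$ with mean

$$\mu=\begin{cases}-\operatorname{sgn}X,&|X|>1/2,\\ v-X+z(\omega),&|X|\le1/2,\end{cases}$$

where $z(\omega)$ is chosen so that $\langle\mu\rangle=v$.

To check that $|\mu|\le1$, write $\mu=v-X+\xi$. Then $\langle\xi\rangle=0$, and $|\xi|\le1$ on the event $|X|>1/2$. By (8), that event has conditional probability at most $256\theta^3$. Hence $z=O(\theta^3)$, and $\mu$ is a valid mean. We record that

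$$\langle h_t\rangle=v,\qquad\mu=v-X+\xi,\qquad\langle|\xi|\rangle=O(\theta^3). \tag{10}$$

The first identity is exact. This matters because old edges must remain controlled at all later, much smaller, scales.

**Lemma 4.** *If (8) holds at time $t<N$, then some $\alpha_t\in[\eta\rho/2,2\eta\rho]$ satisfies $\alpha_t=\phi(\operatorname{edge}_t(h_t))$. For this step, $\operatorname{edge}_t(h_t)=\rho(1+O(\theta))$, and (8) holds at time $t+1$.*

*Proof:* By (8) and (10),

$$\langle h_to_t\rangle=-\frac\rho\theta\langle X^2\rangle+\langle\xi o_t\rangle=-\frac{\eta\rho}2(1+x)+O(\rho\theta^2). \tag{11}$$

Put $\bar x=\mathbb E_{\tau_t}x$, so that $|\bar x|\le\theta$. Lemma 3(c) and (9) give

$$\operatorname{edge}_t(h_t)=\rho\big(1+\tfrac\eta2\bar x+O(\theta^2)\big)$$

for every trial step. The edge is continuous in $\alpha$, and $\phi(r)=\eta r(1+O(r^2))$. The intermediate value theorem gives the required $\alpha_t$. Write $v_t$ and $\xi_t$ for the resulting $v$ and $\xi$, and set

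$$\gamma_t=\alpha_t\theta/\rho=\eta\theta\big(1+\tfrac\eta2\bar x+O(\theta^2)\big). \tag{12}$$

One step crosses at most one stage boundary, so it changes $\rho$ and $\theta$ by factors $1+O(\theta^3)$. Therefore

$$X_{t+1}=(1+O(\theta^3))\,\tilde X,\qquad\tilde X=X+\gamma(h_t-v), \tag{13}$$

where the prefactor is deterministic. We verify the four conditions of (8).

*Mean.* By (10), $\langle\tilde X\rangle=0$.

*Range.* If $|X|\le1/2$, then $|\tilde X|\le1/2+2\gamma$. Otherwise $|\tilde X|\le1-\gamma/2$. In both cases $|X_{t+1}|\le1$.

*Eighth moment.* Both cases in the definition of $\mu$ give $X^7(\mu-v)\le-X^8/2+|z||X|^7$. Also $\langle|X|^7\rangle\le\langle X^2\rangle=O(\theta)$ and $\langle X^6\rangle\le\langle X^8\rangle^{3/4}\le\theta^{9/4}$. Taylor's formula yields

$$\begin{aligned}\langle\tilde X^8\rangle&\le\langle X^8\rangle+8\gamma\langle X^7(\mu-v)\rangle+O(\gamma^2\langle X^6\rangle+\gamma^8)\\&\le(1-4\gamma)\theta^3+O(\theta^{17/4}).\end{aligned}$$

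The gain $4\gamma\theta^3=\Theta(\theta^4)$ dominates both this error and the $O(\theta^6)$ effect of changing $\rho$ and $\theta$.

*Variance.* By (10),

$$\langle\tilde X^2\rangle=(1-2\gamma)\langle X^2\rangle+\gamma^2(1-v^2)+O(\gamma\theta^3).$$

Dividing by $\eta\theta/2$ and using (12) and (13), we get

$$x_{t+1}=(1-2\gamma)x+\eta\gamma\bar x+O(\theta^3).$$

Since $\eta<2$, we conclude that $|x_{t+1}|\le(1-(2-\eta)\gamma)\theta+O(\theta^3)\le\theta_{t+1}$. ■

### D. The greedy rule follows the construction

**Lemma 5.** *For every $t<N$, each hypothesis $Y$ other than $h_t$ satisfies $|\operatorname{edge}_t(Y)|<\operatorname{edge}_t(h_t)$.*

*Proof:* Let $r=\operatorname{edge}_t(h_t)=\rho(1+O(\theta))$. For every hypothesis $Y$, the number $\mathbb E_{\tau_t}\langle Y\rangle$ is an average of values $A(\tau_t,\sigma)$. By Lemma 3(b),

$$-\frac{\rho}{1+\sqrt\theta}-O(\rho\theta^3)\le\mathbb E_{\tau_t}\langle Y\rangle\le\Big(1-\frac\eta2\Big)\rho+O(\rho\theta^3). \tag{14}$$

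By Lemma 3(c), the upper bound is an equality up to $O(\rho\theta^3)$ when $Y=h_s$ and $\tau_t-2\le\tau_s\le\tau_t$. It remains to estimate the correlation term in (9).

*Future hypotheses.* For $s\ge t$, put $F_s=\langle X_so_t\rangle/\rho_t$. Since $\theta_s\le\theta_t$, we have $\langle\xi_so_t\rangle=O(\rho_t\theta_t^2)$. Equations (9), (10) and (13) give

$$\operatorname{edge}_t(h_s)=\mathbb E_{\tau_t}[v_s+\rho_tF_s]+O(\rho_t\theta_t^2), \tag{15}$$

$$F_{s+1}=(1+O(\theta_s^3))(1-\gamma_s)F_s+O(\gamma_s\theta_t^2).$$

We have $F_t=\frac\eta2(1+x_t)$, so $F_{t+1}=F_t-\eta^2\theta_t/2+O(\theta_t^2)$. The coefficient of $F_s$ in the recursion lies in $[0,1-\gamma_s/2]$. The recursion therefore preserves any interval $[-a,a']$ with $a,a'\ge\theta_t$. Hence

$$-\theta_t\le F_s\le F_t-\eta^2\theta_t/4\qquad\text{for all }s>t.$$

Comparing (15) for $s$ and for $t$, and using (14), we obtain

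$$-\frac\rho{1+\sqrt\theta}-O(\rho\theta)\le\operatorname{edge}_t(h_s)\le r-\frac{\eta^2\rho\theta}4+O(\rho\theta^2).$$

Both bounds lie strictly between $-r$ and $r$.

*Past hypotheses and anchors.* Let $Y=h_s$ with $s<t$, and put $G_i=\langle Yo_i\rangle/\rho_i$ for $i>s$. Since $o_{i+1}=o_i+\alpha_i(h_i-v_i)$, equation (10) gives

$$G_{i+1}=(1+O(\theta_i^3))(1-\gamma_i)G_i+O(\theta_i^3).$$

Also $\langle h_so_{s+1}\rangle=\langle h_so_s\rangle+\alpha_s(1-v_s^2)$. By (11) and (12), $G_{s+1}=\eta/2+O(\theta_s)$. Using $(1-\gamma_i/2)\theta_i+O(\theta_i^3)\le\theta_{i+1}$, induction yields

$$-\theta_t\le G_t\le\theta_t+G_{s+1}\prod_{s<i<t}(1-\gamma_i/2). \tag{16}$$

For an anchor, the same recursion starts at $G_0=o_0^2/(B\rho_0)\in[0,\theta_0]$ and gives $|G_t|\le\theta_t$. In either case, (9) and (14) imply

$$\operatorname{edge}_t(Y)\le(1-\eta/2)\rho+O(\rho\theta)<r.$$

For the lower bound, first suppose that $Y=h_s$ with $\tau_s\ge\tau_t-2$. The equality case of (14), together with (16), gives

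$$\operatorname{edge}_t(Y)\ge(1-\eta)\rho-O(\rho\theta)>-r.$$

Next suppose that $\tau_s<\tau_t-2$, and let $k$ be the stage of $\tau_t$. The steps starting in $[\tau_t-2,\tau_t)$ have total length at least $1$, and each has $\gamma_i/\alpha_i=\theta_i/\rho_i\ge k^7$. The product in (16) is thus at most $e^{-k^7/2}$, so $G_t\le2\theta$. In this case, and for anchors,

$$\operatorname{edge}_t(Y)\ge-\frac{\rho}{1+\sqrt\theta}-O(\rho\theta)>-r.\qquad\blacksquare$$

*Proof of Lemma 2:* Take $B_0=K^8$. By Lemmas 4 and 5, Algorithm 1 produces $w_0,\dots,w_N$ without ties.

Let $w^*$ put weight $-B/Q$ on each anchor and zero elsewhere. Then $\|w^*\|_1=B$, and the tilted distribution at $w^*$ is $P$. Every hypothesis has mean zero under $P$, because $M(\tau)$ does for every $\tau$. So $\nabla f(w^*)=0$, and $w^*$ is a minimizer. Moreover,

$$f(w_t)-f(w^*)=\ln\mathbb E_Pe^{-M(\tau_t)-o_t}.$$

At $t=0$ this is at most $2$, by Lemma 3(d) and $|o_0|\le1$. For $t\le N$ it is at least $R_n/2$, by Lemma 3(d), $\langle o_t\rangle=0$ and Jensen's inequality.

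The steps starting in $[S_{\lceil n/2\rceil},S_{n-1})$ have length $O(m_n)$ each and total length $\Omega(S_n)$. By (5),

$$N=\Omega(S_n/m_n)=\Omega(S_n^2/R_n)=\Omega(B^2R_n^{-q}).$$

Choose $n$ to be the largest index with $R_n\ge2\epsilon$. For small enough $\epsilon_0$, we have $n\ge4K$ and $R_n\le4\epsilon$. This proves the lemma. ■

### E. Analysis of greedy descent with social sampling

**Theorem 3.** *For every $f\in\mathcal C(L,B)$ and $T\ge1$, Algorithm 2 satisfies*

$$\mathbb E[f(w_T)-f(w^*)]\le2^{15}LB^2/T.$$

*Proof:* Let $\Phi_t=f(w_t)-f(w^*)$, and keep the iterate fixed if the algorithm returns early. By (1), $r_0^2/(2L)\le\Phi_0\le LB^2/2$, so $\delta\le B$ throughout.

All entries of $w_t$ are integer multiples of the current $\delta$. The second branch therefore never increases $\|w_t\|_1$. In the first branch,

$$0\le\Phi_t\le g^\top(w_t-w^*)\le r_t\big(B-\|w_t\|_1/2\big),$$

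so $\|w_t\|_1\le2B$ before the step. Consequently $\|w_t\|_1\le3B$ and $r_t\ge\Phi_t/(4B)$ for all $t$.

By (1), every move decreases $f$ by at least $\delta r_t/4-2L\delta^2\ge\delta r_t/8$. In the second branch, $sg_I/r_t$ is at most $1$ and has mean greater than $-1/2$. A move therefore occurs with probability at least $1/7$. Since $\Phi_t$ is nonincreasing,

$$\delta\ge\min_{i\le t}\frac{r_i}{32L}\ge\frac{\Phi_t}{128LB}.$$

Combining these estimates with Jensen's inequality gives

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\frac{(\mathbb E\Phi_t)^2}{2^{15}LB^2}.$$

Thus $1/\mathbb E\Phi_t$ increases by at least $1/(2^{15}LB^2)$ per iteration, which proves the bound. ■

## V. Conclusion

We determined the dimension-free worst-case rate of fixed-step greedy coordinate descent on coordinate-wise smooth convex functions, in terms of the initial $\ell_1$ distance. At the standard step it is $T^{-1/5}$. The same construction shows that AdaBoost needs $\Theta(B^2/\epsilon^5)$ rounds in the worst case, for large $B$ and small $\epsilon$. A smaller fixed learning rate improves the exponent, but never to $1/3$. The slowdown arises because the greedy rule always slightly prefers a new coordinate to correcting an old one, and sampling from the iterate supplies the missing correction.

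Our instances use a new hypothesis in every round and a very large training set. The best bound for AdaBoost that may also depend polynomially on the number of examples, as in Schapire's original question [7], is not settled here. It would also be useful to know how stale the gradients in Algorithm 2 can be before its rate deteriorates, as this would govern its use in the shared-memory model of [1].

## References

[1] M. Ghassemi and A. D. Sarwate, "Distributed proportional stochastic coordinate descent with social sampling," in *Proc. 53rd Annual Allerton Conference*, 2015.

[2] S. Shalev-Shwartz and A. Tewari, "Stochastic methods for $\ell_1$-regularized loss minimization," *Journal of Machine Learning Research*, vol. 12, pp. 1865–1892, 2011.

[3] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," in *Proc. ICML*, 2015.

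[4] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM Journal on Optimization*, vol. 22, no. 2, pp. 341–362, 2012.

[5] J. A. Kelner, Y. T. Lee, L. Orecchia, and A. Sidford, "An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations," in *Proc. SODA*, 2014.

[6] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, no. 1, pp. 119–139, 1997.

[7] R. E. Schapire, "The convergence rate of AdaBoost," open problem, in *Proc. COLT*, 2010.

[8] I. Mukherjee, C. Rudin, and R. E. Schapire, "The rate of convergence of AdaBoost," *Journal of Machine Learning Research*, vol. 14, 2013. Numbering follows arXiv:1106.6024.

[9] E. D. Livshitz and V. N. Temlyakov, "Two lower estimates in greedy approximation," *Constructive Approximation*, vol. 19, 2003.

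[10] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679, 2023.

[11] A. V. Sil'nichenko, "Rate of convergence of greedy algorithms," *Mathematical Notes*, vol. 76, 2004.

[12] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Advances in Computational Mathematics*, vol. 5, pp. 173–187, 1996.

[13] A. D. Sarwate and T. Javidi, "Distributed learning of distributions via social sampling," *IEEE Transactions on Automatic Control*, vol. 60, no. 1, pp. 34–45, 2015.

[14] P. Zhao and B. Yu, "Stagewise Lasso," *Journal of Machine Learning Research*, vol. 8, 2007.

[15] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in *Advances in Neural Information Processing Systems 28*, 2015.
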